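# On the Size of Hypotheses Needed to Learn a Small Number of Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that a neural network with two threshold nodes remains hard to learn when the learner may abandon the architecture and answer with a polynomially larger hypothesis of any kind. For every $k\ge2$ and $\varepsilon>0$, it is $\mathcal{NP}$ hard under randomized reductions to distinguish task sets on $n$ Boolean inputs that are supported exactly by a $k$ node threshold network with $n^\varepsilon$ bit weights from task sets on which no network, circuit, or program of $n^{2-1/k-\varepsilon}$ bits does appreciably better than guessing. The same follows for analog networks. One node is easy, and no reduction of this kind can pass the limiting exponent 2 unless $\mathcal{NP}\subseteq\mathrm{coAM}$.

## 1 Introduction

Judd [15] proved that loading a set of tasks onto a given architecture is $\mathcal{NP}$ complete. Three threshold nodes are enough (Blum and Rivest [6]), and so are two in cascade (Lin and Vitter [19]). Parberry [21] gave a proof for 6 nodes that is insensitive to the node function set and covers analog networks. He pointed out that a learner can evade all such results by changing the architecture while it learns. The question left open is how much this freedom is worth.

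There have been three kinds of answer. The first proves $\mathcal{NP}$ hardness for a larger but still prescribed class of hypotheses. An intersection of two halfspaces is hard to learn by an intersection of any constant number of halfspaces (Alekhnovich et al. [1]), or by any function of a constant number of them (Khot and Saket [17]). The second allows every efficiently evaluable hypothesis, but needs cryptographic assumptions that are not known to follow from the hardness of $\mathcal{NP}$ [8, 16, 18]. The third is due to Hirahara [13], who proved that the length of the shortest program fitting a sample is $\mathcal{NP}$ hard to approximate within a factor $n^{1/(\log\log n)^{O(1)}}$. Hirahara and Nanashima [14] obtain a nearly optimal factor in terms of a parameter of the sampling process. In these last results the object to be learned is a program, and is not required to be a network with a fixed number of nodes.

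We prove a result that has a fixed node bound, allows every kind of hypothesis, and assumes only that $\mathcal{NP}\ne\mathcal{RP}$. Given noise-free tasks supported by a two node network of about $n^{1+\varepsilon}$ bits, an efficient learner needs $n^{3/2-\varepsilon}$ bits in the worst case merely to beat chance. The same bound holds for the three node network of Blum and Rivest. With $k$ nodes the exponent is $2-1/k-\varepsilon$. Unlike Parberry's theorem, ours needs nodes that can form weighted sums.

The proof encrypts the output bit of each task under one of many long random keys. The idea of using such keys to defeat all short programs is Hirahara's [13]. We arrange that a single threshold node can nearly always decrypt, by serving as a look-up table on a unary input as in [21]. A further node memorizes the tasks on which decryption fails.

Four sections follow. Section 2 gives definitions. Section 3 proves the main results from a lemma on linear equations, Section 4 proves that lemma, and Section 5 lists open problems.

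## 2 The Loading Problem

Let $\mathbb B=\{0,1\}$. A *task* is a pair $(x,b)\in\mathbb B^n\times\mathbb B$, and a *task set* is a finite list of tasks. The *score* of a function $h:\mathbb B^n\to\mathbb B$ is the fraction of tasks with $h(x)=b$. The function *supports* the task set if its score is 1.

A *threshold node* outputs 1 iff an integer weighted sum of its inputs reaches an integer threshold, which we count among the weights. The architecture $A_k$ has $k-1$ hidden nodes that see the inputs, and one output node that sees the inputs and the hidden nodes. It can compute the disjunction of any $k$ threshold functions. To do so, assign one function to each node, and give the hidden nodes enough weight to override the other inputs of the output node. This lengthens the weights by $O(\log n)$ bits.

A *hypothesis language* assigns a function $\mathbb B^n\to\mathbb B$ to each $n$ and each binary string. The *size* of a hypothesis is the length of the string. The language is *efficient* if hypotheses can be evaluated in polynomial time. Boolean circuits and threshold networks of arbitrary architecture are efficient languages. Programs with no time bound form a language that is not.

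We reduce from not-all-equal 3SAT, which is $\mathcal{NP}$ complete (Schaefer [22]). An instance $\Phi$ has $m$ variables and at most $m$ clauses of three literals. It is *satisfiable* if some assignment gives every clause a true literal and a false literal. By padding, we may assume that $m$ is large. *Almost surely* means with probability tending to 1 as $m$ grows. Logarithms are to base 2.

## 3 The Main Result

**Theorem 3.1** *Let $k\ge2$ and $0<\varepsilon<1/2$ be fixed. There is a randomized polynomial time algorithm that maps $\Phi$ to a task set $T$, on a number $n$ of inputs determined by $\Phi$, with the following properties.*

1. *If $\Phi$ is satisfiable, then almost surely $T$ is supported by a disjunction of $k$ threshold functions, and by a threshold network with architecture $A_k$. In both cases the weights have at most $n^\varepsilon$ bits.*
2. *If $\Phi$ is unsatisfiable, and $\mathcal H$ is any family of at most $2^{n^{2-1/k-\varepsilon}}$ Boolean functions, then almost surely every member of $\mathcal H$ has score at most $1/2+n^{-\varepsilon/20}$ on $T$. The family may depend on $\Phi$, but not on the random choices of the algorithm.*

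The proof uses the following lemma. Vectors are indexed from 0.

**Lemma 3.2** *For each fixed $\delta>0$, one can construct from $\Phi$ in polynomial time a matrix $A$ with entries in $\{0,1,-1\}$ and $N\ge m$ columns such that the following hold.*

1. *If $\Phi$ is satisfiable, then some $u\in\mathbb B^N$ with at most $N^\delta$ ones has $u_0=1$ and $Au=0$ over $\mathbb R$.*
2. *If $\Phi$ is unsatisfiable, then every $\theta\in\mathbb R^N$ with $\theta_0=1$ and $\|A\theta\|_\infty\le2^{-N^\delta}$ has at least $N^{1-\delta}$ entries of absolute value at least $2^{-N^\delta}$.*

PROOF OF THEOREM 3.1: Apply the lemma with $\delta=\varepsilon/10$, and put

$$P=\lceil N^\delta\rceil,\qquad Q=2^{5P},\qquad \rho=N^{-1/k-2\delta},\qquad \gamma=N^{-\delta},$$

$$B=\rho N^{1-\delta}/2,\qquad S=\gamma BN/4=N^{2-1/k-4\delta}/8,\qquad M=\lceil2S/\gamma^2\rceil\le N^{2-1/k-2\delta}.$$

A *mask* is a random vector $2^{3P}A^{\mathsf T}\xi-w\in\mathbb R^N$. Here $\xi$ is a standard Gaussian vector. Each entry of the *noise* $w$ is independently 0 with probability $1-\rho$, and uniform on $[0,2^{3P}]$ otherwise. Let $v$ be the concatenation of $k-1$ independent masks. Let $e$ be the vector with a 1 in position 0 of each of the $k-1$ blocks, and 0 elsewhere.

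Choose *keys* $\kappa_1,\dots,\kappa_N$ independently and uniformly from the torus $G=(\mathbb R/Q\mathbb Z)^{(k-1)N}$. Then generate $M$ tasks independently. Each has a uniformly random output bit $b$, and an input made of three fields.

- The *address* is a uniformly random $z\in\{1,\dots,N\}$ in unary, that is, $N$ bits of which only the $z$th is 1.
- The *message* is $\kappa_z+v+be$, with a fresh $v$. Each coordinate is reduced into $[0,Q)$, rounded down to a multiple of $2^{-P}$, and written with $6P$ bits.
- The *tag* consists of $\lceil3/\delta\rceil$ independent uniform elements of $\{1,\dots,N\}$, each in unary.

Thus $N\le n=O(N^{1+\delta})$, from which $S\ge n^{2-1/k-\varepsilon}$ and $\gamma\le n^{-\varepsilon/20}$. The algorithm samples the real numbers to polynomially many bits. Every coordinate of a message is uniform modulo $Q$ before rounding, so this changes $T$ only with exponentially small probability.

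*Suppose that $\Phi$ is satisfiable*, and let $u$ be as in the lemma. Almost surely every coordinate of every $v+be$ has absolute value less than $2^{4P}$, and every coordinate of every key lies in $[2^{4P},Q-2^{4P}]$. Reduction modulo $Q$ then has no effect.

For $1\le j<k$, let $L_j$ be the inner product of $u$ with block $j$ of the message, minus the inner product of $u$ with block $j$ of $\kappa_z$, rounded in the same way. The first term is linear in the message bits. The second is linear in the address bits, since the address is unary. Hence $2^PL_j$ is a weighted sum of the inputs with integer weights of $O(P)$ bits. Because $Au=0$,

$$|L_j-(b-u\cdot w)|\le N^\delta2^{-P}<1/2,$$

where $w$ is the noise in block $j$. The $j$th threshold function fires iff $L_j\ge1/2$. Since $u\cdot w\ge0$, it never fires when $b=0$. When $b=1$ it fires if $u\cdot w=0$, and this fails with probability at most $N^\delta\rho$.

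Call a task an *exception* if $b=1$ and $u\cdot w\neq0$ in all $k-1$ blocks. The expected number of exceptions is at most

$$M(N^\delta\rho)^{k-1}\le N^{1-(k+1)\delta},$$

so almost surely there are at most $N^{1-\delta}$ of them. The last threshold function stores them in a Bloom filter [5]. Mark each tag input that is 1 in some exception, and take the conjunction of the complements of the unmarked tag inputs. This function fires on every exception. The tag of a task with $b=0$ is independent of the marks, so the function fires on it with probability at most $(N^{-\delta})^{3/\delta}=N^{-3}$. Since $M\le N^2$, the disjunction of the $k$ functions almost surely supports $T$.

*Suppose that $\Phi$ is unsatisfiable.* Put $\tau=k2^{-P}$. We first show that

$$\bigl|\mathbf E\exp(i\theta\cdot v)\bigr|\le2^{-B}\qquad\text{whenever }|\theta\cdot e|>\tau. \tag{1}$$

Some block $\theta'$ of $\theta$ has $|\theta'_0|\ge2^{-P}$, and by independence it is enough to bound the factor from that block. If $\|A\theta'\|_\infty>2^{-2P}$, then the Gaussian part contributes at most $\exp(-2^{2P}/2)\le 2^{-B}$. Otherwise the lemma applies to $\theta'/\theta'_0$, and at least $N^{1-\delta}$ entries of $\theta'$ have absolute value at least $2^{-2P}$. The noise in each such position contributes a factor of modulus at most $1-\rho+\rho2^{1-P}\le1-\rho/2$. The product is at most $\exp(-B)$, which proves (1).

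Next, for measurable $h:G\to[0,1]$, call $\kappa\in G$ *lucky* if

$$\mathbf E\,h(\kappa+v+e)-\mathbf E\,h(\kappa+v)>\gamma/2.$$

We claim that a uniformly random $\kappa$ is lucky with probability less than $2^{-B}$. The argument adapts the use of small-bias masks by Dodis and Smith [10].

If the claim fails, then the uniform distribution on lucky points has a density $f$ with $\|f\|_2\le2^{B/2}$, where norms refer to the uniform probability measure on $G$. Let $g$ be the density of $\kappa+v$ when $\kappa$ has density $f$. By the definition of luck,

$$\|g-g(\cdot-e)\|_1>\gamma/2.$$

Fix a real Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put

$$\tilde g(x)=\int g(x-te)\,\tau\psi(\tau t)\,dt.$$

The Fourier coefficient of $g-\tilde g$ at $\theta$ vanishes if $|\theta\cdot e|\le\tau$. Otherwise, by (1), its modulus is at most $2^{-B}|\hat f(\theta)|$. Parseval's identity gives $\|g-\tilde g\|_1\le\|g-\tilde g\|_2\le2^{-B/2}$. Translating the kernel $\tau\psi(\tau t)$ by 1 changes it by at most $\tau\|\psi'\|_1$ in $L^1(\mathbb R)$, so $\|\tilde g-\tilde g(\cdot-e)\|_1\le\tau\|\psi'\|_1$. Therefore

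$$\|g-g(\cdot-e)\|_1\le2^{1-B/2}+\tau\|\psi'\|_1<\gamma/2.$$

This contradiction proves the claim.

Now fix $h\in\mathcal H$. For each address $z$, rounding the message and averaging over the tag turns $h$ into a function $h_z:G\to[0,1]$. The events that $\kappa_z$ is lucky for $h_z$ are independent. Hence at least $\gamma N/2$ of them occur with probability at most $2^N2^{-\gamma BN/2}=2^{N-2S}$. If fewer occur, then $h$ is correct on a fresh task with probability at most $1/2+\gamma/2$. Since $|\mathcal H|\le2^S$ and $S/N\to\infty$, almost surely the keys make this so for every $h\in\mathcal H$.

For such keys, Hoeffding's inequality shows that some member of $\mathcal H$ scores more than $1/2+\gamma$ with probability at most $2^S\exp(-M\gamma^2/2)\le2^S\exp(-S)$. This tends to 0. □

**Corollary 3.3** *Fix $k\ge2$, $0<\varepsilon<1/2$, and an efficient hypothesis language. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial time algorithm can, for every task set supported by a threshold network with architecture $A_k$ and $n^\varepsilon$ bit weights, find with probability $2/3$ a hypothesis of size less than $\lfloor n^{2-1/k-\varepsilon}\rfloor$ and score greater than $1/2+n^{-\varepsilon/20}$.*

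PROOF: Run the algorithm on the task set of Theorem 3.1, and accept $\Phi$ iff it returns such a hypothesis within its time bound. This places $\mathcal{NP}$ in $\mathcal{BPP}$, which implies $\mathcal{NP}=\mathcal{RP}$ by self-reducibility. □

The corollary applies to distribution-free learners as well, since they can be run on the uniform distribution over $T$. The case $k=2$ also covers the three node network of Blum and Rivest, which computes the disjunction of any two threshold functions.

Two nodes are necessary for any polynomial growth in size. If a single node with $s$ bit weights supports $T$, then linear programming finds real weights of the same magnitude that support $T$ with margin $1/2$. Rounding and scaling these gives a node with $s+O(\log n)$ bit weights.

An *analog node*, as in [21], applies to a real weighted sum an increasing function $g$ with limits 0 and 1. Say that an analog network supports a task if its output is within $1/10$ of the required bit.

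**Theorem 3.4** *For every such $g$, the task sets in part 1 of Theorem 3.1 are supported by an analog network with architecture $A_k$. For $g(x)=1/(1+\exp(-x))$, weights of at most $n^\varepsilon$ bits suffice. Thus the lower bound of Corollary 3.3 holds for learning these analog networks.*

PROOF: Start with the threshold network from the proof of Theorem 3.1. Lower each threshold by $1/2$ and absorb it into the address weights, which is possible because exactly one address input is 1. On every task, each weighted sum now has the correct sign and absolute value at least $1/2$. Scale the weights of the hidden nodes until their analog outputs are so close to 0 or 1 that the sum at the output node moves by at most $1/4$. For the logistic function a factor $O(P)$ is enough. Finally, scale the weights of the output node by a suitable constant. □

As $k$ grows, the exponent in Theorem 3.1 tends to 2. The next theorem shows that this limit is the right one for reductions that defeat all small families. It is a version of the barrier arguments of Applebaum, Barak, and Xiao [2] and of [14].

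**Theorem 3.5** *If for some $k$ and $\varepsilon$ there is an algorithm as in Theorem 3.1, with part 2 holding for families of size $2^{n^{2+2\varepsilon}}$, then $\mathcal{NP}\subseteq\mathrm{coAM}$.*

PROOF: The networks in part 1 have descriptions of length $s=O(n^{1+\varepsilon})$. Run the algorithm, and draw $r=20s$ tasks $(x_i,b_i)$ from $T$ with replacement. Let $E$ be the sum over $i$ of the entropy of $b_i$ given $x_i$ and the earlier tasks.

If $\Phi$ is satisfiable, let $F$ be the first network that supports $T$, or a special symbol if there is none. Conditioning on $F$ lowers $E$ by at most $s+1$, by the chain rule, and leaves at most $0.01r$. Hence $E\le0.11r$.

If $\Phi$ is unsatisfiable, consider the best predictor of $b_i$ from $x_i$ for each possible list of earlier tasks. These predictors form a family of at most $2^{r(n+1)}\le2^{n^{2+2\varepsilon}}$ functions. By part 2, each prediction is wrong with probability at least $0.39$. The conditional entropy of a bit is at least twice the least error probability, so $E\ge0.78r$.

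The number $E$ is the difference between the entropies of two efficiently samplable distributions. Deciding such a gap is in $\mathrm{AM}\cap\mathrm{coAM}$ (Goldreich and Vadhan [11]). □

## 4 The Linear Equations

This section proves Lemma 3.2. Tables of local values were used to prove hardness for sparse solutions of linear equations, and for halfspaces, by Arora, Babai, Stern, and Sweedyk [3]. A polynomial gap for binary codes was announced in [20]. We need a nearly linear gap over the reals that survives small errors, and we prove it directly. The proof combines sparse recovery with expanders [4] and a recursion in the manner of Dinur and Reingold [9].

A *measure* $x$ is a real function on a finite set, with negative values allowed. Its *atoms* are the points where it is nonzero, and $|x|$ is their number. Its image under a map $f$ is given by $(fx)(\beta)=\sum_{f(\alpha)=\beta}x(\alpha)$. A map *isolates* a member of a set if no other member has the same image. An isolated atom cannot be cancelled. All linear maps between strings are over $\mathbb F_2$.

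**Lemma 4.1** *Fix an integer $j\ge1$. Given $d,K\ge2$, one can construct in polynomial time $D=(d\log K)^{O(j)}$ binary matrices $G_1,\dots,G_D$, with $d$ columns and at most $(1+1/j)\log K+\log D$ rows, that have the following property. Let $T$ be any set of at most $K$ pairs $(y,U)$, where $y$ is arbitrary and the matrices $U$ have $d$ rows and a common number, at most $d$, of columns. On average over $p$, the map $(y,U)\mapsto(y,G_pU)$ isolates all but at most $|T|/(20d)$ members of $T$.*

PROOF: Guruswami, Umans, and Vadhan [12, Theorem 3.3] prove the following. Let $E$ be irreducible of degree $d$ over $\mathbb F_q$. For $p\in\mathbb F_q$ and a polynomial $f$ of degree less than $d$, put
$$G_p(f)=\bigl((f^{h^i}\bmod E)(p)\bigr)_{0\le i<l}.$$
Then every set $W$ of at most $h^l$ such polynomials satisfies $\sum_p|G_p(W)|\ge(q-dhl)|W|$. When $q$ and $h$ are powers of 2, the maps are linear over $\mathbb F_2$, as noted by Cheraghchi [7].

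Let $H$ be the least power of 2 that is at least $40d^3\lceil\log K\rceil$. Take $h=H^j$, $D=q=H^{j+1}$, and $l=\lceil\log K/\log h\rceil$, and restrict to polynomials with coefficients in $\mathbb F_2$. The output length is as stated. With $\zeta=1/(40d^2)$, the average of $|G_pW|$ is at least $(1-\zeta)|W|$ whenever $|W|\le K$.

Given a distribution on at most $K$ vectors, order them by decreasing probability, and decode a hash value as its first preimage. For random $p$, this errs with probability at most $\zeta$ on the uniform distribution over any initial segment. The given distribution is a mixture of these, so the same bound holds for it. Decoding column by column therefore recovers a random member of $T$ with probability at least $1-d\zeta$. Hence the image of $T$ has average size at least $(1-d\zeta)|T|$. The number of members that are not isolated is at most twice the loss in size. □

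The same matrices serve for fewer than $d$ rows, by padding with zeros. We will often use the following consequence.

$(*)$ If $|x|\le K$, then the average of $|G_px|$ is at least $|x|/2$. In particular, if $G_px=0$ for all $p$, then $x=0$. This remains true when part of each atom is left unhashed.

From now on $K$ is a power of 2 that is polynomial in $m$, with a large exponent to be chosen later. Put $\lambda=3\log K$. For $d\le m$ we use Lemma 4.1 with $j=1$, padding the matrices to exactly $\lambda$ rows.

A *probe* is a linear map from $\mathbb F_2^d$ to at most $2\lambda$ bits. A *test* for a nonempty list of probes consists of:

- linear maps $f_i$ on $\mathbb F_2^d$, called *views*;
- a list of true *identities* $gf_i=g'f_{i'}$, with $g$ and $g'$ linear;
- for each probe $e$, a factorization $e=gf_i$, whose linear factor $g$ is its *readout*.

The *size* of the test is the number of views and identities. Its *width* is the largest dimension of the target space of a view. A *solution* gives a measure $x_i$ on the target of each view, such that $gx_i=g'x_{i'}$ for each identity. The *reading* of a probe $e=gf_i$ is then $gx_i$.

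The test has *loss* $R$ if the following holds. For every $\sigma\le K/R$ and every solution with at most $\sigma$ atoms per view, there is a measure $\nu$ on $\mathbb F_2^d$ with $|\nu|\le R\sigma$ such that the reading of each probe $e$ is $e\nu$. Informally, sparse local tables must come from a sparse global one.

**Lemma 4.2** *Let $16\lambda\le d\le m$. Any $t$ probes on $\mathbb F_2^d$ have a test of size $t(d\lambda)^{O(1)}$, loss $(d\lambda)^{O(1)}$, and width at most $3d/4$. If $d\ge(8\lambda)^4$, then the width can be made at most $d^{3/4}$. In both cases the identities have targets of dimension at most $d$.*

PROOF: We will obtain loss $R=2d(D+1)$. Let $\sigma\le K/R$ bound the number of atoms per view.

*The first construction.* Split $a\in\mathbb F_2^d$ into halves $a_1,a_2$. Consider one probe $e(a)=e^1(a_1)+e^2(a_2)$. For all $p$ and $q$, use the views

$$\bigl(a_1,\;G_pa_2,\;e^2(a_2)\bigr)\qquad\text{and}\qquad\bigl(G_qa_1,\;e^1(a_1),\;a_2\bigr),$$

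and the identity stating that they give the same value of $(G_qa_1,e^1(a_1),G_pa_2,e^2(a_2))$. Read $e$ from a view of the first kind. The width is at most $\lceil d/2\rceil+3\lambda\le3d/4$.

Let $\alpha_p$ and $\beta_q$ be the measures on the two kinds of view. Let $T_1$ be the set of $a_1$ occurring in atoms of the $\alpha_p$, and $T_2$ the set of $a_2$ occurring in atoms of the $\beta_q$. Each has size at most $D\sigma\le K$. Let $H_i$ send a measure on $T_i$ to the list of its images under the maps $(G_p,e^i)$. By $(*)$, the real linear map $H_1$ has a left inverse $J$. Writing $\alpha=(\alpha_p)_p$ and $\beta=(\beta_q)_q$, the identities say that

$$(H_1\otimes I)\alpha=(I\otimes H_2)\beta.$$

Hence the measure $\nu=(J\otimes I)\beta$ on $T_1\times T_2$ satisfies $(I\otimes H_2)\nu=\alpha$. That is, each $\alpha_p$ is the image of $\nu$. Applying $(*)$ to each slice $\nu(a_1,\cdot)$ and summing gives $|\nu|\le2\sigma$.

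For several probes, make one copy of the construction for each, and add identities stating that all copies agree with the first on $(a_1,G_pa_2)$ for every $p$. By $(*)$ they yield the same $\nu$.

*The second construction.* Let $r=\lceil\sqrt d\rceil$, and regard $a$ as an $r\times r$ matrix with columns $a_1,\dots,a_r$. Any padding bits are ignored by the probes and projected away at the end. For one probe $e(a)=\sum_je^j(a_j)$, put $y(a)=(e^1(a_1),\dots,e^r(a_r))$. For all $p,q,j$, use the views

$$(y,U)=\bigl(y(a),\;G_pa\bigr)\qquad\text{and}\qquad(y,V,c)=\bigl(y(a),\;aG_q^{\mathsf T},\;a_j\bigr).$$

The target of the second is the subspace of triples with $y_j=e^j(c)$. Writing $U_j$ for column $j$ of $U$, the identities are

$$(y,\;UG_q^{\mathsf T},\;U_j)=(y,\;G_pV,\;G_pc). \tag{2}$$

Read $e$ as $\sum_jy_j$ from a view of the first kind. All targets have dimension at most $4\lambda r\le d^{3/4}$.

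Let $\alpha_p$ and $\beta_{qj}$ be a solution with at most $(D+1)\sigma$ atoms per view, and suppose that the average $\mu$ of $|\alpha_p|$ is positive. We claim that there are a matrix $a$ and a number $w\ne0$ such that

$$\alpha_p\bigl(y(a),G_pa\bigr)=w\quad\text{for more than half of all }p. \tag{3}$$

Put $\zeta=1/(20d)$. By (2), at most $|\alpha_p|$ atoms of $\beta_{qj}$ are isolated by $G_p$. Averaging over $p$ gives $|\beta_{qj}|\le\mu/(1-\zeta)\le2\mu$ for all $q$ and $j$.

Call $(y,UG_q^{\mathsf T})$ the *signature* of an atom $(y,U)$ of $\alpha_p$. By Lemma 4.1 we can fix $q$ so that, on average over $p$, at most $\zeta\mu$ atoms of $\alpha_p$ share their signature with another. Let $T$ be the set of pairs $(y,V)$ occurring in atoms of $\beta_{q1},\dots,\beta_{qr}$. Then $|T|\le2r\mu\le K$. For a given $p$, the signature of a member of $T$, or of an atom of $\beta_{qj}$, is $(y,G_pV)$.

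Call an atom of $\alpha_p$ *clean* if no other atom of $\alpha_p$ has its signature, and $G_p$ isolates, within its own set, every member of $T$ and every atom of each $\beta_{qj}$ having that signature. Each object that is not isolated spoils only one signature. The average number of clean atoms is therefore at least

$$\mu-\zeta\mu-4r\zeta\mu\ge3\mu/4.$$

Let $(y,U)$ be a clean atom of $\alpha_p$, with weight $w$. For each $j$, the common image in (2) has exactly one atom with this signature, and its weight is $w$. Hence exactly one atom $(y,V,c_j)$ of $\beta_{qj}$ has this signature. It has weight $w$, and $G_pc_j=U_j$. Isolation in $T$ shows that $V$ does not depend on $j$. Call $(y,V)$ the *source* of the clean atom.

A source has exactly one extension in each $\beta_{qj}$, so it determines $w$ and $a=(c_1,\dots,c_r)$ independently of $p$. Moreover $y=y(a)$ and $U=G_pa$. There are at most $|\beta_{q1}|\le\mu/(1-\zeta)$ sources, each serving at most one atom for each $p$. Some source therefore serves a fraction at least $\frac34(1-\zeta)>\frac12$ of all $p$. This proves (3).

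Start with the given solution, and subtract from every view the image of the point mass of weight $w$ at $a$. The result is again a solution. By (3), more than half of the $\alpha_p$ lose an atom, and the rest gain at most one, so $\sum_p|\alpha_p|$ decreases. After at most $D\sigma$ repetitions all $\alpha_p$ vanish, and no view ever has more than $(D+1)\sigma$ atoms. The subtracted point masses form a measure $\nu$ with $|\nu|\le D\sigma$ whose images are the original $\alpha_p$.

For several probes, again make one copy for each, and equate their values of $G_pa$ for every $p$. By $(*)$ all copies yield the same $\nu$. □

**Lemma 4.3** *There is an absolute constant $c$ such that, for large $m$, any $t$ probes on $\mathbb F_2^m$ have a test of width less than $16\lambda$, size at most $tm^c$, and loss $m^c$. It can be constructed in polynomial time.*

PROOF: We recurse on the dimension $d$. If $d<16\lambda$, use the identity map as the only view. Otherwise take the test of Lemma 4.2, with size at most $tR$ and loss $R\ge2$.

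On the target of each view $f_i$, take as probes its readouts and the maps $G_pg$, for every $p$ and every side $gf_i$ of an identity. There are at most $2DtR+t$ probes in all. Replace $f_i$ by a recursively constructed test for its probes, composed with $f_i$. Replace each identity $gf_i=g'f_{i'}$ by the $D$ identities equating the readouts for $G_pg$ and $G_pg'$.

Suppose that the inner tests have loss $R'$ and size at most $R'$ per probe. The new size is at most $4DtRR'$. A solution with $\sigma\le K/(RR')$ atoms per view yields measures $x_i$ on the outer views, with $|x_i|\le R'\sigma\le K/R$. They satisfy $G_p(gx_i-g'x_{i'})=0$ for each outer identity and all $p$, so by $(*)$ they solve the outer test. The new loss is therefore $RR'$.

Thus each level costs a factor $(d\lambda)^{O(1)}$. While $d\ge(8\lambda)^4$, the dimension falls to $d^{3/4}$. There are $O(\log\log m)$ such levels, and the product of their dimensions is at most $m^4$. There follow $O(\log\lambda)$ levels of dimension $\lambda^{O(1)}$. Since $\lambda=O(\log m)$, the total is $m^{O(1)}\lambda^{O(\log\log m)}\le m^c$ for large $m$, where $c$ does not depend on the exponent of $K$. □

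PROOF OF LEMMA 3.2: It is enough to prove the lemma with $12\delta$ in place of $\delta$, for small $\delta$. We first build a system with a polynomial gap, and then amplify it.

*The basic system.* For every clause $C$ and every $p$, take the probe $a\mapsto(G_pa,a_C)$ on $\mathbb F_2^m$, where $a_C$ lists the variables of $C$. Apply Lemma 4.3. Introduce an unknown $x_0$ and an unknown measure on the target of each view. Impose homogeneous equations stating that:

- the measures solve the test;
- each measure has total weight $x_0$;
- the reading of $(G_pa,a_C)$ vanishes wherever $a_C$ violates $C$.

All coefficients are 0, 1, or $-1$. A satisfying assignment gives a solution with $x_0=1$ and one unit point mass per view.

If $\Phi$ is unsatisfiable and $x_0\ne0$, then some view has more than $K/m^c$ atoms. Otherwise the readings come from a measure $\nu$ with $|\nu|\le K$ and total weight $x_0$. Some atom $a$ of $\nu$ is isolated by some $G_p$, and $a$ violates some clause $C$. The reading of that probe is then nonzero at a forbidden value.

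*Making a table dense.* Pad each view to $\ell_0=16\lambda=48\log K$ bits, setting the unknowns outside its original target to zero. Call these the *windows* of level 0. Obtain the windows of level $i+1$ by composing those of level $i$ with each matrix of Lemma 4.1, using $j=\lceil1/\delta\rceil$ and $2^{(1-3\delta)\ell_i}$ in place of $K$. Their outputs can be padded to $\ell_{i+1}=\lceil(1-\delta)\ell_i\rceil$ bits. Give each new window an unknown measure, constrained to be the image of its parent's. Stop at the first level with $\ell_i\le\frac12\log K$.

The number of levels is bounded in terms of $\delta$. The target $\Omega_f$ of each window $f$ has between $K^{1/4}$ and $K^{48}$ elements. The number $W$ of windows is at most $m^{c'}$ for an absolute constant $c'\ge c$. Choose $K$ to be the least power of 2 with $K^\delta\ge m^{c'}$.

If $\Phi$ is unsatisfiable and $x_0\ne0$, then some window $f$ has more than $|\Omega_f|^{1-3\delta}$ atoms. Otherwise $(*)$ applies at every level. It gives a window of the last level with $\Omega(K^{1-\delta})$ atoms, although its target has at most $\sqrt K$ elements.

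*Allowing errors.* Let $n_0\le K^{49}$ be the number of unknowns so far, and put $\eta=1/(n_0+1)!$. For unsatisfiable $\Phi$ we have the following.

$(**)$ If $|x_0|\ge t>0$ and every equation holds to within $\eta t$, then some window $f$ has more than $|\Omega_f|^{1-3\delta}$ entries of absolute value at least $\eta t$.

Suppose not. By the exact statement, the equations together with the vanishing of all the smaller window entries imply $x_0=0$. By Cramer's rule, the linear form $x_0$ is a combination of at most $n_0$ of these forms, with coefficients of absolute value at most $n_0!$. This gives $|x_0|\le n_0\,n_0!\,\eta t<t$, a contradiction.

*Amplification.* Put $J=\lceil51/\delta\rceil$ and $N_0=K^J$. For a sequence $s$ of windows, let $\Omega_s$ be the product of their targets. Grow a tree from the empty sequence by appending every window to $s$ whenever $|\Omega_s|<N_0$. Its depth is at most $4J$, so it has at most $2W^{4J}\le2N_0^{4\delta}$ vertices.

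The final unknowns are the entries of a measure $X_s$ on $\Omega_s$ for each vertex $s$. The single unknown at the root has index 0. Their number $N$ satisfies

$$N_0\le N\le2N_0^{1+4\delta}K^{48}\le N_0^{1+5\delta}.$$

For every internal vertex $s$ and every $\omega\in\Omega_s$, impose a copy of the window system, with $X_s(\omega)$ in the role of $x_0$ and $X_{sf}(\omega,\cdot)$ as the measure on window $f$. These equations are the rows of $A$.

A satisfying assignment gives a solution with one unit point mass at each vertex, placed at the values of the windows on that assignment. This proves part 1.

For part 2, suppose that the root unknown is 1 and all equations hold to within $\eta^{4J}$. Call an entry at depth $i$ *heavy* if its absolute value is at least $\eta^i$. Apply $(**)$ to each heavy entry of an internal vertex $s$. At least a $1/W$ fraction of them select the same window $f$. Passing from $s$ to $sf$ therefore multiplies the number of heavy entries by at least $|\Omega_f|^{1-3\delta}/W$. Descending from the root, we reach a leaf with at least

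$$N_0^{1-3\delta}/W^{4J}\ge N_0^{1-7\delta}\ge N^{1-12\delta}$$

heavy entries. Finally, $\log(1/\eta^{4J})\le4JK^{50}\le N^\delta$, which gives the required bounds on the tolerance and on the size of these entries. □

## 5 Conclusion and Open Problems

What does a learner gain by changing the architecture? Unless $\mathcal{NP}=\mathcal{RP}$, it gains nothing in the worst case until its hypothesis is polynomially larger than the network being learned. The factor is nearly $\sqrt n$ for two nodes, and nearly $n$ for a large constant number of nodes. New layers, different node functions, and entirely different models of computation do not help below these sizes, even when the tasks are free of noise and the learner need only beat chance.

Several questions remain. We do not know whether $2-1/k$ is the best exponent for any fixed $k\ge2$, or whether weights of $O(\log n)$ bits suffice. Our proof gives no bound for a constant number of nodes from Parberry's set $\mathcal{AC}^0_1$ of conjunctions and disjunctions, although it uses one such node to store the exceptions. Nor does it rule out learners whose hypotheses have a larger polynomial size. By Theorem 3.5, a reduction of the present form that did so would have to use more about the hypotheses than their number, unless $\mathcal{NP}\subseteq\mathrm{coAM}$.
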